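# Learning Dominant Resource Fairness: The Price of Strategy-proofness with Several Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to share several resources among users who do not know how much of each they need, and who can only report a noisy score of how well their jobs ran. With known demands, dominant resource fairness (DRF) is efficient, fair and strategy-proof. We determine how much of this survives learning. Suppose that over $T$ rounds the efficiency loss and the fairness violation must both be at most $R$. With two or more resources, the smallest achievable gain from manipulation is, up to logarithmic factors,

$$T/\sqrt R\quad\text{for }\sqrt T\ll R\ll T^{2/3},\qquad\qquad T/R\quad\text{for }T^{2/3}\ll R\ll T.$$

Hence no exactly strategy-proof mechanism is asymptotically efficient and fair, and the optimal gain jumps from $T^{2/3}$ to $T^{1/3}$ as $R$ crosses $T^{2/3}$. The upper bounds come from two mechanisms that learn the DRF allocation under nonparametric feedback. The lower bounds hold for every mechanism, whether or not it is based on DRF.

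**Keywords:** Fair division, Dominant resource fairness, Strategy-proofness, Online learning, Lower bounds

## 1 Introduction

Jobs in a shared cluster consume processors, memory and bandwidth together, often in roughly fixed proportions. A rule for dividing these resources should be *efficient*, so that nothing useful is wasted. It should be *fair*, so that no user prefers her own share of the cluster. It should also be *strategy-proof*, so that no user profits from lying. For general preferences these goals are incompatible (Hurwicz, 1972). For fixed proportions, dominant resource fairness (Ghodsi et al., 2011) attains all three, and it has become the standard multi-resource version of max-min fairness.

DRF asks each user for a demand vector, which she may not know. Kandasamy et al. (2020) proposed that the mechanism learn demands from reports of performance, and developed this idea for a single resource. In their parametric model, one mechanism has loss $\tilde O(T^{2/3})$ and is exactly fair and strategy-proof with high probability. Another has loss $\tilde O(\sqrt T)$, but limits a user's gain from lying only when everyone else is truthful. They asked for lower bounds, and for the effect of fairness and incentive constraints on the loss.

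In this work we answer these questions for two or more resources, by determining the optimal trade-off (Theorem 1). It has three consequences.

1. **A second resource rules out exact strategy-proofness.** With one resource, sublinear loss is compatible with a vanishing expected gain from lying. With two, even a bounded gain forces linear loss or linear unfairness.
2. **DRF can be learned, and the optimal rate is $T^{2/3}$.** This is the smallest common bound on loss, unfairness and gain. It improves to $\sqrt T$, which is again optimal, if the gain is measured only against truthful users.
3. **The trade-off is discontinuous.** Near loss $T^{2/3}$, allowing a logarithmic factor more loss reduces the optimal gain by a polynomial factor.

The second resource matters for a simple reason. With one resource, a user has a largest obtainable allocation, and a mechanism that overestimates her demand leaves her nothing to gain. With two, she can obtain more memory by accepting less processing. The mechanism must make this choice for her from noisy data, and no estimate is safe.

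Section 2 sets up the problem. Section 3 presents the mechanisms and the lower bounds. The Appendix contains the proofs.

### Related Work

The closest work is Kandasamy et al. (2020), whose model and loss we extend. Guo et al. (2022) learn competitive equilibria over several resources with $\tilde O(\sqrt T)$ loss for a parametric class of utilities, and explicitly set strategic behaviour aside. Bhardwaj et al. (2023) build a scheduler around performance feedback. Yamada et al. (2023) and Procaccia et al. (2024) learn fair divisions of arriving items from truthful feedback. We know of no earlier mechanism that learns DRF with an incentive guarantee, and of no lower bound for that problem.

When users know their demands, fixed-proportion (Leontief) preferences have been studied by Nicolò (2004), Li and Xue (2013), Parkes et al. (2015), Fikioris et al. (2024), and Lou and Luo (2026). A $T^{2/3}$ barrier is known for exactly truthful bandit auctions (Devanur and Kakade, 2009; Babaioff et al., 2014), where it arises from computing payments. Our setting has no payments.

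We use several existing ideas. Describing a rule by its option sets is classical (Barberà and Peleg, 1990). Our second mechanism uses logit choice (McFadden, 1974), known in mechanism design as the exponential mechanism (McSherry and Talwar, 2007; Huang and Kannan, 2012). Regret against such a smoothed benchmark is quadratic in the estimation error, a fact also exploited in regularised bandits (Zhao et al., 2025). Our weight update is a version of Prod (Cesa-Bianchi et al., 2007), in a self-normalising form like that of Freeman et al. (2020).

## 2 Problem Setup

Throughout, $\|\cdot\|$ is the maximum norm. Exponentials, logarithms, minima and inequalities of vectors are taken coordinatewise.

### 2.1 Fair Division

There are $n\ge2$ agents and $m\ge2$ resources, each of size 1. Agent $i$ is entitled to the bundle $e_i\mathbf 1$, where $e_i\ge e_{\min}>0$ and $\sum_ie_i=1$. A bundle $a$ serves a positive demand vector $d$ at *level*

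$$s(a,d)=\min_r a_r/d_r .$$

We write $\bar s=\min(1,s)$. Agent $i$ has utility $u_i(\bar s_i)$, where $u_i$ is non-decreasing, 1-Lipschitz and unknown to the mechanism. Requiring $u_i$ to be strictly increasing would change none of the suprema below.

The *loss* of an allocation with levels $\bar s_i$ is the total dominant share that could still be put to use without harming anyone:

$$\ell=\max\Big\{\sum_i(s_i'-\bar s_i)\|d_i\| \;:\; \bar s_i\le s_i'\le 1,\ \ \sum_i s_i'd_i\le\mathbf 1\Big\}.$$

For one resource, this is the loss of Kandasamy et al. (2020).

### 2.2 Dominant Resource Fairness

For $\lambda\in[0,\infty]$, let $\sigma_i^\lambda=\min(1,\lambda e_i/\|d_i\|)$. DRF takes the largest $\lambda$ such that $\sum_i\sigma_i^\lambda d_i\le\mathbf 1$. We denote the resulting levels by $\sigma_i(d)$ and the bundles by $\Phi_i(d)=\sigma_i(d)d_i$.

### 2.3 Online Estimation of Demands

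The horizon $T$ is known. Agent $i$ has an unknown *unit demand* $w_i\in[1/\kappa,1]^m$, where $\kappa\ge2$ is known. We write $\omega_i=\log w_i$. Her *loads* $v_{it}\in(0,3/4]$ form an arbitrary fixed sequence, and her demand on round $t$ is $d_{it}=v_{it}w_i$.

Each agent first reports a performance threshold $\alpha_i\in[0,1]$. On every round she reports her load, receives a bundle, and reports a reward $X_{it}\in[0,1]$. She observes her own bundles and rewards. A *policy* $\pi$ may replace any of her reports by any value in the same range, adaptively and at random.

Let $U_i$ be her total utility when she is truthful, $U_i^\pi$ her total utility under $\pi$, and $U_i^e$ her total utility from always holding $e_i\mathbf 1$. We evaluate a mechanism by its worst case over instances, agents and policies.

**Efficiency:** $L_T=\sup\mathbb E\sum_t\ell_t$, when all agents are truthful.

**Fairness:** $F_T=\sup\mathbb E[U_i^e-U_i]$. We write $R_T=\max(L_T,F_T)$.

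**Strategy-proofness:** $S_T=\sup\,(\mathbb EU_i^\pi-\mathbb EU_i)$. We write $S_T^{\rm Nash}\le S_T$ for the same supremum when the other agents are truthful.

In $F_T$ and $S_T$, the other agents may follow any policies whose load reports are fixed in advance. Some such restriction is needed even with known demands, since reactive load reports can carry out threats. Our lower bounds use only opponents who report true loads and have no memory at all.

### 2.4 Feedback Model

Given the past and the current allocation, the true reward $X_{it}$ has mean $f_i(s(a_{it},d_{it}))$. The *payoff* $f_i$ is unknown and non-decreasing, with $f_i(1)=\alpha_i$. In particular, a reward does not say which resource was lacking.

**Assumption 1.** There is a known $G>0$ such that $f_i(s')-f_i(s)\ge G(s'-s)$ for $0\le s\le s'\le2$.

This is stronger than the near-threshold gradient condition of Kandasamy et al. (2020). We use it to learn the proportions of agents whose demands cannot be met. We do not assume that $f_i$ is continuous.

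## 3 Mechanisms & Theoretical Results

Below, $c$ and $C$ denote positive constants that depend only on $n,m,\kappa,G,e_{\min}$ and may change from line to line. We take $T$ sufficiently large. Let $S^*(R)$ be the infimum of $S_T$ over mechanisms with $R_T\le R$.

**Theorem 1.** *Let $n,m\ge2$, let the entitlements be equal, and let $G\le1/18$. Every mechanism has $R_T\ge c\sqrt T$. Moreover,*

$$c\,\frac{T}{\sqrt R}\le S^*(R)\le C\,\frac{T}{\sqrt R}\sqrt{\log T}\qquad\text{if }\ C\sqrt{T\log T}\le R\le c\,T^{2/3},$$

$$c\,\frac TR\le S^*(R)\le C\,\frac TR\log^2T\qquad\text{if }\ C\,T^{2/3}\log T\le R\le c\,T.$$

Table 1 lists the components. The upper bounds hold for all entitlements and all $G$, with constants polynomial in $n,m,\kappa,1/G,1/e_{\min}$.

| | $R_T$ | $S_T$ | $S_T^{\rm Nash}$ |
|---|---|---|---|
| Algorithm 1 (Theorem 2) | $N+\sqrt T$ | $T/\sqrt N$ | $\sqrt T$ |
| Algorithm 2 (Theorem 3) | $N+T/\sqrt N$ | $\sqrt N$ | $\sqrt N$ |
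| Lower bounds when $R_T\le R$ (Theorem 4) | $\sqrt T$ | $T/\sqrt R$, if $R\le cT^{2/3}$ | $T/R$, if $R\le cT$ |

*Table 1: Rates up to constants and logarithms. The parameter $N$ sets the length of exploration.*

### 3.1 The Exploration Phase

Both mechanisms take an integer $N$ with $C\log^3T\le N\le T/(nm)$. Define

$$g=\frac{Ge_{\min}}{8m\kappa},\qquad K=\frac{15\sqrt{\log T}}{g},\qquad h=\frac K{\sqrt N},\qquad M=1+\frac{4\kappa}{e_{\min}}.$$

The lower limit on $N$ makes $h\log T$ smaller than any constant we need.

We estimate scalars with *search intervals*. A search interval receives samples in $[-1,1]$ and shrinks in stages. At width $W$, it waits for $\lceil (K/(3W))^2\rceil$ samples. It then discards its top quarter if their sum is non-negative, and its bottom quarter otherwise.

The exploration phase spends $N$ rounds on each pair $(i,r)$, starting from the search interval $[-\log\kappa,0]$. If the current midpoint is $z$, agent $i$ receives $v_{it}e^z$ of resource $r$ and all of every other resource. The other agents receive nothing. The sample is $X_{it}-\alpha_i$, and the final midpoint is the estimate $\hat\omega_{ir}$.

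From now on we suppress the round index, and write $\hat d_i=v_ie^{\hat\omega_i}$ with $v_i$ the reported load.

### 3.2 Learning with Small Loss

The first mechanism keeps refining its estimates, within the range fixed by exploration. It learns an agent's proportions by making a random resource her bottleneck. It learns the size of her demand only on rounds where that size might matter.

> **Algorithm 1.** Run the exploration phase. For each agent $i$, start search intervals of width $2h$: $I_{i1}$ centred at $\hat\omega_{i1}$, and $I_{ir}$ centred at $\hat\omega_{ir}-\hat\omega_{i1}$ for $r\ge2$. On each remaining round:
>
> 1. Let $l_i$ be the left end of $I_{i1}$. Let $z_{i1}=0$, and let $z_{ir}$ be the midpoint of $I_{ir}$ for $r\ge2$. Run DRF on $\tilde d_i=v_ie^{l_i}e^{z_i}$.
> 2. Among agents with $\sigma_i(\tilde d)=1$, let $J$ have the widest $I_{i1}$, and call this width $D$. If there is no such agent, set $D=0$. Let $\Delta$ be the common width of the $I_{ir}$ with $r\ge2$, and let $\varepsilon=\Delta+D$.
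> 3. Form the bundles $e^{D/2}\tilde d_J$ for $J$ and $e^{-9\varepsilon}\Phi_i(\tilde d)$ for $i\ne J$. Draw a resource $k$ uniformly, multiply all other coordinates by $e^\Delta$, and allocate.
> 4. Give each $I_{ir}$ with $r\ge2$ the sample $(\mathbb 1\{k=r\}-\mathbb 1\{k=1\})X_i$. Give $I_{J1}$ the sample $\mathbb 1\{k=1\}(X_J-\alpha_J)$.

**Theorem 2.** *Algorithm 1 is always feasible, and*

$$R_T\le C\big(N+\sqrt{T\log T}\big),\qquad S_T\le C\,T\sqrt{\frac{\log T}{N}},\qquad S_T^{\rm Nash}\le C\sqrt{T\log T}.$$

### 3.3 Learning with Small Gain from Manipulation

Running DRF on the exploration estimates could leave an agent a gain of order $h$ per round, which she would collect by correcting her own estimate. The second mechanism instead offers her a random menu that she cannot influence, and learns to choose from it on her behalf.

The menu is built from her *option set* under DRF. Define

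$$\mathcal O_i(d_{-i})=\Big\{b\ge0:\ b+\sum_{j\ne i}\sigma_j^{\|b\|/e_i}d_j\le\mathbf 1\Big\},\qquad \rho_i(d)=\max\{s: sd_i\in\mathcal O_i(d_{-i})\}.$$

Let $\Lambda\subset[-\log\kappa,0]^m$ be a $1/T$-net with $|\Lambda|\le(\kappa T)^m$, and let $\Gamma=\log(T|\Lambda|)+5M$.

> **Algorithm 2.** Run the exploration phase. For each agent $i$, let $q_i$ be uniform on $\{\nu\in\Lambda:\|\nu-\hat\omega_i\|\le h\}$. On each remaining round, separately for each $i$:
>
> 1. For $y\in\Lambda$, let $b_y=\rho_i(e^y,\hat d_{-i})\,e^y$. Let $V_\nu(y)=\log s(b_y,v_ie^\nu)$ and $\hat V=\sum_\nu q_i(\nu)V_\nu$.
> 2. Draw independent standard Gumbel variables $\gamma_y$. Let $Z$ be the maximum of $\hat V(y)+h\gamma_y$, attained at $Y$.
> 3. Set $\zeta=\min\{Z-h\Gamma,\ 2h+\log\sigma_i(e^{5h}\hat d)\}$ and allocate
> $$a_i=e^\zeta\min\big(e^{-\hat V(Y)}b_Y,\ e^{3h}\hat d_i\big).$$
> 4. Let $p(y)\propto e^{\hat V(y)/h}$ and $\psi_\nu=V_\nu-\hat V-\mathbb E_p[V_\nu-\hat V]$. Update $q_i(\nu)\leftarrow q_i(\nu)\,(1+g\,\psi_\nu(Y)X_i)$.

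**Theorem 3.** *Algorithm 2 is always feasible, and*

$$R_T\le C\Big(N+\frac{T\log^{3/2}T}{\sqrt N}\Big),\qquad S_T\le C\sqrt{N\log T}.$$

Algorithm 1 runs in polynomial time. Algorithm 2 enumerates $\Lambda$, so it does so only for a fixed number of resources.

### 3.4 Hardness Results

**Theorem 4.** *Let $n,m\ge2$ and let the entitlements be equal. Suppose rewards are Bernoulli and every agent is known to have the payoff $f(s)=\frac14+\frac{s}{2(1+s)}$. Any mechanism with $R_T\le R$ satisfies the following.*

*(a) $R\ge c\sqrt T$.*

*(b) If $R\le cT$, then $S_T^{\rm Nash}\ge cT/R$.*

*(c) If $R\le cT^{2/3}$, then $S_T\ge cT/\sqrt R$.*

This payoff satisfies Assumption 1 with $G=1/18$. Theorem 1 therefore follows from Theorem 4, Theorem 2 with $N\asymp R$, and Theorem 3 with $N\asymp(T/R)^2\log^3T$. The same results give

$$\inf\max(R_T,S_T)=\tilde\Theta(T^{2/3}),\qquad \inf\max(R_T,S_T^{\rm Nash})=\tilde\Theta(\sqrt T).$$

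Part (b) uses only linear utilities and constant, publicly known loads. It also limits mechanisms that are strategy-proof with probability $1-\delta$. These have $S_T\le\delta T$, and hence $R_T\ge c\min(T,1/\delta)$. With one resource and a known payoff, the loss of Kandasamy et al. (2020) grows only as $\sqrt{\log(1/\delta)}$.

### 3.5 Proof Sketches & Discussion

In Algorithm 2, an estimation error $\eta$ changes the choice from the menu with probability about $\eta/h$, and then costs about $\eta$. The gain per round is therefore about $\eta^2/h$, and the squared errors sum to a logarithm. Gumbel noise has a second benefit: the intended level $\zeta$ is independent of the chosen direction $Y$. Each round is thus a randomised experiment on directions, and the payoff never has to be estimated.

For Theorem 4(b), consider four demand vectors at the corners of a square of side $c/\sqrt T$. They are statistically so close that a single reporting policy is nearly optimal for all four. Summing over a grid of such squares shows that an agent who can obtain each of two bundles can nearly obtain their coordinatewise maximum. This is vacuous for one resource. For two, it contradicts efficiency and fairness.

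For Theorem 4(c), efficiency and fairness dictate how much one agent receives when another is busy or idle. The mechanism can depart from this pattern on only $O(R)$ rounds. It therefore cannot detect a bias of order $1/\sqrt R$ in her reports off the pattern, and the other agent can activate that bias by overstating her load.

## 4 Conclusion

We determined the optimal trade-off, in terms of $T$, between approximate efficiency and fairness on one side and manipulability on the other, when demands for several resources are learned from feedback. We did not optimise the dependence on $n$, $m$ and $\kappa$, or treat $L_T$ and $F_T$ as separate budgets. For $S_T^{\rm Nash}$, our bounds match at $R\approx\sqrt T$ and above $T^{2/3}\log T$. In between, they leave a gap from $T/R$ to $\sqrt T$.

# Appendix

Appendix A collects properties of DRF, and Appendix B analyses search intervals and exploration. Appendices C, D and E prove Theorems 2, 3 and 4.

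## A Properties of Dominant Resource Fairness

**Property 1.** *We have $\sigma_i(d)=\min(1,\rho_i(d))$, $\rho_i(d)\ge e_i/\|d_i\|$, and $\Phi_i(d)\in\mathcal O_i(d_{-i})$. Every $b\in\mathcal O_i(d_{-i})$ has $s(b,d_i)\le\rho_i(d)$.*

*Proof.* The option set is compact, downward closed, and contains $e_i\mathbf 1$. For $s\le1$, it contains $sd_i$ exactly when $\lambda=s\|d_i\|/e_i$ is feasible in DRF, that is, when $s\le\sigma_i(d)$. The last claim follows from $s(b,d_i)d_i\le b$. ∎

**Property 2.** *If $\sigma_j(d)<1$, multiplying $d_j$ by a scalar larger than 1 changes no DRF bundle.*

*Proof.* For $\lambda$ near the value chosen by DRF, the bundle of $j$ is $\lambda e_jd_j/\|d_j\|$ both before and after the change. Total usage is monotone in $\lambda$, so the same value is chosen. ∎

**Property 3.** *Consider profiles in which the entries of each $d_j$ are within a factor $2\kappa$ of one another. As functions of $\log d$, both $\log\rho_i$ and $\log\sigma_i$ are $M$-Lipschitz, and $\log\Phi_i$ is $(M+1)$-Lipschitz.*

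*Proof.* Let $\|\log d-\log d'\|=\epsilon$ be small, and let $b=\rho_i(d)d_i$. By Property 1, the entries of $b$ are at least $\beta=e_{\min}/(2\kappa)$. At $\lambda=\|b\|/e_i$, passing to $d'$ multiplies the other agents' bundles by at most $e^{2\epsilon}$. Their total use of any resource thus rises by at most $e^{2\epsilon}-1$. Shrinking $b$ by the factor $1-(e^{2\epsilon}-1)/\beta$ makes up for this, so

$$\rho_i(d')\ge e^{-\epsilon}\big(1-(e^{2\epsilon}-1)/\beta\big)\rho_i(d)=e^{-M\epsilon-O(\epsilon^2)}\rho_i(d).$$

The set of profiles is convex in logarithmic coordinates, so subdividing a segment proves the claim for $\rho_i$. The other claims follow from Property 1. ∎

**Property 4.** *If $d$ is the true profile and $\bar s_i\ge(1-\epsilon)\sigma_i(d)$ for all $i$, then $\ell\le\kappa\epsilon$.*

*Proof.* Let $s'$ be as in the definition of $\ell$. If DRF exhausts a resource $r$, then $\sum_i(s_i'-\bar s_i)d_{ir}\le1-(1-\epsilon)$. Otherwise every $\sigma_i(d)$ equals 1, and the same sum is at most $\epsilon\sum_id_{ir}\le\epsilon$ for any $r$. Finally, $\|d_i\|\le\kappa d_{ir}$. ∎

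## B Some Intermediate Results

We repeatedly use that $x\mapsto u_i(\min(1,e^x))$ is non-decreasing and 1-Lipschitz.

Consider a search interval with midpoint $z$, width $W$ and target $\theta$. Call a sample *informative* if either $|z-\theta|<W/4$, or its conditional mean given the past has the sign of $z-\theta$ and magnitude at least $gW$.

**Lemma 5.** *When a search interval takes its $k$-th sample, its width is at most $K/\sqrt k$. Moreover, under any policies there is an event $\mathcal E$ of probability at least $1-1/T$ on which no stage consisting of informative samples discards its target.*

*Proof.* All widths are at most $K/3$. If the current width is $W$, then $k\le2(K/(3W))^2\sum_{j\ge0}(9/16)^j\le(K/W)^2$.

Let $\mathcal E$ be the event that, in every completed stage, the average sample differs from the average conditional mean by less than $gW$. By the Azuma–Hoeffding inequality, a given stage violates this with probability at most $2\exp(-g^2K^2/72)\le2T^{-3}$. There are at most $2nm$ intervals and $T$ stages of each, so $\mathbb P(\mathcal E^c)\le1/T$.

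On $\mathcal E$, a target in the top quarter produces a negative sum, and a target in the bottom quarter a positive sum. A target in the middle half is never discarded. ∎

Loss and utility differences are at most $\kappa$ per round. Hence $\mathcal E^c$ contributes $O(1)$ to every expectation below. For the same reason, exploration contributes at most $CN$ to $R_T$.

**Lemma 6.** *The estimates $\hat\omega_{-i}$ do not depend on the policy of $i$. If $i$ is truthful, then on $\mathcal E$ we have $\|\hat\omega_i-\omega_i\|\le h/2$, and her utility during exploration is within $2mK\sqrt N$ of the most that any policy can obtain.*

*Proof.* During exploration, an agent's bundles depend only on her own reports. This gives the first claim.

On a round devoted to $(i,r)$, the level is the minimum of $e^{z-\omega_{ir}}$ and a number that is at least $4/3$. If $|z-\omega_{ir}|\ge W/4$, then since $W\le\log\kappa$, this level differs from 1 by at least $W/(4\kappa)$, in the direction of $z-\omega_{ir}$. By Assumption 1 the samples are informative, and Lemma 5 gives the accuracy of $\hat\omega_i$.

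The level on such a round is at least $e^{-W}$, so her utility is within $W$ of its maximum. These widths sum to at most $m\sum_{k\le N}K/\sqrt k\le 2mK\sqrt N$. On the other exploration rounds she receives nothing under any policy. ∎

## C Proof of Theorem 2

**Feasibility:** Whatever the reports, $\|\log\tilde d-\log\hat d\|\le2h$ and $\varepsilon\le4h\le1/10$. In particular $\|\tilde d_J\|\le4/5$. The total allocation of any resource is therefore at most $\frac45e^\varepsilon+\frac15e^{-8\varepsilon}$. This convex function of $\varepsilon$ is at most 1 at both $0$ and $1/10$, and hence in between.

By Lemma 5 and the Cauchy–Schwarz inequality, whatever the reports,

$$\sum_t\varepsilon_t\le2K\sqrt T+2K\sqrt{nT}.\tag{1}$$

**Lemma 7.** *Let $H$ be a set of truthful agents. Let $d_j'=d_j$ for $j\in H$, and $d'_j=\tilde d_j$ otherwise. On $\mathcal E$, on every round after exploration, $\|\log a_i-\log\Phi_i(d')\|\le C\varepsilon$ for all $i$.*

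*Proof.* We first show by induction that the intervals of each $j\in H$ contain their targets, namely $\omega_{j1}$ and $\omega_{jr}-\omega_{j1}$. They do so initially by Lemma 6. While they do, the errors $\delta_r=z_{jr}-(\omega_{jr}-\omega_{j1})$ satisfy $\delta_1=0$ and $|\delta_r|\le\Delta/2$. Step 3 then makes resource $k$ a bottleneck. Her level is $e^{\zeta_j+\delta_k}$, where $\zeta_j=\log\sigma_j(\tilde d)+O(h)$ is determined before $k$ is drawn. By Property 1, this level lies in $[e_{\min}/2,2]$.

Over this range, $x\mapsto f_j(e^x)$ has slope at least $Ge_{\min}/2$. The sample for $I_{jr}$, $r\ge2$, has conditional mean

$$\big(f_j(e^{\zeta_j+\delta_r})-f_j(e^{\zeta_j})\big)/m.$$

If $j=J$, then $\zeta_j$ is the midpoint of $I_{j1}$ minus $\omega_{j1}$, and the sample for $I_{j1}$ has conditional mean $(f_j(e^{\zeta_j})-f_j(1))/m$. All these samples are informative, so Lemma 5 completes the induction.

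Now multiply $\tilde d_j$ by $e^{\omega_{j1}-l_j}\ge1$ for each $j\in H$ with $\sigma_j(\tilde d)<1$. By Property 2, no DRF bundle changes. Every other $j\in H$ has $0\le\omega_{j1}-l_j\le D$. The new profile is thus within $\varepsilon$ of $d'$ in logarithmic coordinates. Property 3 and Step 3 give the claim. ∎

**Efficiency:** Apply Lemma 7 with all agents in $H$. Property 4 gives $\ell_t\le C\varepsilon_t$, and we sum using (1).

**Fairness:** Take $H=\{i\}$. By Property 1, $\bar s_i\ge e^{-C\varepsilon}\min(1,e_i/\|d_i\|)$. The minimum is the level provided by her entitlement, and we again sum using (1).

**Strategy-proofness:** Lemma 6 bounds the gain during exploration by $C\sqrt{N\log T}$, which is within both stated bounds.

Suppose the others are truthful. Under any policy of $i$, Lemma 7 with $H=\{j:j\ne i\}$ and Property 1 give $\bar s_i\le e^{C\varepsilon}\sigma_i(d)$. When she is truthful, $\bar s_i\ge e^{-C\varepsilon}\sigma_i(d)$. Since (1) holds in both runs, $S_T^{\rm Nash}\le C\sqrt{T\log T}$.

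For general opponents, we compare with $\sigma_i(d_i,\hat d_{-i})$, which does not depend on the policy of $i$. Under any policy, $e^{-\varepsilon}a_i\in\mathcal O_i(\tilde d_{-i})$. Properties 1 and 3 then give $\bar s_i\le e^{Ch}\sigma_i(d_i,\hat d_{-i})$. When she is truthful, $\tilde d$ is within $3h$ of $(d_i,\hat d_{-i})$ in logarithmic coordinates, so $\bar s_i\ge e^{-Ch}\sigma_i(d_i,\hat d_{-i})$. Her gain after exploration is thus at most $ChT$. ∎

## D Proof of Theorem 3

**Feasibility:** Step 3 gives $a_i\le e^{\zeta+3h}\hat d_i\le\Phi_i(e^{5h}\hat d)$, so the allocation is feasible. Also, $V_\nu$ is 1-Lipschitz in $\nu$. Every $\nu$ within $h$ of $\hat\omega_i$ therefore has $|V_\nu-\hat V|\le2h$ and $|\psi_\nu|\le4h$. Since $\sum_\nu q_i(\nu)\psi_\nu=0$, the update keeps $q_i$ a probability distribution.

Fix an agent $i$ and a round, and condition on the past and the load reports. We use the standard Gumbel-max identity: $Y\sim p$ and

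$$Z=h\log\sum_ye^{\hat V(y)/h}+h\gamma,$$

where $\gamma$ is standard Gumbel and independent of $Y$. From $\mathbb P(\gamma\le x)=\exp(-e^{-x})$ we get $\mathbb P(\gamma>\log T)\le1/T$, $\mathbb P(\gamma\ge0)\ge1/2$, and $\mathbb E\gamma^-\le1$, where $\gamma^-=\max(0,-\gamma)$.

By Property 1, $V_{\hat\omega_i}(y)\le\log\rho_i(\hat d)$ for all $y$. By Property 3, the net point nearest to $\hat\omega_i$ comes within $(M+1)/T\le h$ of this bound. As $|\hat V-V_{\hat\omega_i}|\le h$,

$$\log\rho_i(\hat d)+h(\gamma-2)\le Z\le\log\rho_i(\hat d)+h(\gamma+1+\log|\Lambda|).$$

Property 3 also gives $\log\rho_i(e^{5h}\hat d)\ge\log\rho_i(\hat d)-5Mh$. By the choice of $\Gamma$, it follows that

$$\zeta\ge\log\sigma_i(\hat d)-h(\Gamma+2+\gamma^-),\tag{2}$$

$$\zeta=\min(Z-h\Gamma,\,2h)\quad\text{whenever }\gamma\le\log T.\tag{3}$$

Now let $i$ be truthful, and condition on $\mathcal E$, which here is determined by the exploration phase. Let $\delta=V_{\omega_i}-\hat V$, so that $|\delta|\le2h$. The bundle $e^{3h}\hat d_i$ has level at least $e^{2h}$, so the second term of the minimum defining $a_i$ does not affect her level. Thus

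$$\log s(a_i,d_i)=\zeta+\delta(Y).\tag{4}$$

**Efficiency and fairness:** By (2), (4) and Property 3,

$$\bar s_i\ge e^{-Ch(\Gamma+\gamma^-)}\,\sigma_i(d_i,\hat d_{-i}).$$

By Property 1, her expected utility is at most $Ch\Gamma$ below that of her entitlement. If everyone is truthful, Property 3 lets us replace $\hat d_{-i}$ by $d_{-i}$, and Property 4 gives $\mathbb E\ell_t\le Ch\Gamma$. The bound on $R_T$ follows from $h\Gamma\le C\log^{3/2}T/\sqrt N$.

The next lemma controls the estimation error.

**Lemma 8.** *For a truthful agent, given $\mathcal E$, $\ \mathbb E\sum_t\operatorname{Var}_{p_t}(\delta_t)\le(\log|\Lambda|+4)/g^2$.*

*Proof.* Let $\bar f(x)=\mathbb Ef_i(e^{\zeta+x})$, the expectation being over $\gamma$. Since $\zeta$ is independent of $Y$, (4) gives $\mathbb E[X_i\mid Y]=\bar f(\delta(Y))$.

When $\gamma\ge0$ and $|x|\le2h$, inequality (2) and $\zeta\le2h$ place $e^{\zeta+x}$ in $[e_{\min}/2,2]$. Hence $\bar f$ has slope at least $Ge_{\min}/4\ge2g$ on $[-2h,2h]$. With $\psi=\delta-\mathbb E_p\delta$, we obtain

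$$\mathbb E[\psi(Y)X_i]=\operatorname{Cov}_p\big(\delta,\bar f(\delta)\big)\ge2g\operatorname{Var}_p(\delta).$$

Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\mathbb E\log\big(1+g\psi(Y)X_i\big)\ge g^2\operatorname{Var}_p(\delta).$$

Let $\nu\in\Lambda$ be within $1/T$ of $\omega_i$. It lies in the support of $q_i$, and $|\psi_\nu-\psi|\le2/T$. The expected increase of $\log q_i(\nu)$ on this round is therefore at least $g^2\operatorname{Var}_p(\delta)-4/T$. The lemma follows because $\log q_i(\nu)$ starts at or above $-\log|\Lambda|$ and never exceeds 0. ∎

**Strategy-proofness:** Under any policy of $i$, Step 3 gives $a_i\le e^{h(\gamma_Y-\Gamma)}b_Y$. The logarithm of her true level is therefore at most $Z^*-h\Gamma$, where

$$Z^*=\max_y\big(\log s(b_y,d_i)+h\gamma_y\big).$$

The law of $Z^*$ does not depend on her policy. It remains to show that truthful reporting nearly attains this bound.

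When she is truthful, $Z+\delta(Y)=V_{\omega_i}(Y)+h\gamma_Y\le Z^*$. Suppose $\gamma\le\log T$. By (3) and (4), either $\zeta=2h$ and her demand is met, or the logarithm of her level is $Z+\delta(Y)-h\Gamma$. Her utility thus falls short of the bound by at most

$$Z^*-Z-\delta(Y)+\mathbb 1\{\gamma>\log T\}.$$

Applying the Gumbel-max identity to both maxima,

$$\mathbb E[Z^*-Z-\delta(Y)]=h\log\mathbb E_pe^{(\delta-\mathbb E_p\delta)/h}\le\frac4h\operatorname{Var}_p(\delta).$$

The inequality uses $e^x\le1+x+4x^2$ for $x\le4$. Lemmas 6 and 8 now give

$$S_T\le2mK\sqrt N+\frac{4(\log|\Lambda|+4)}{g^2h}+O(1)\le C\sqrt{N\log T}.\qquad∎$$

## E Proof of Theorem 4

We measure resources in units of $1/n$. Each resource then has size $n$, each entitlement is $\mathbf 1$, and the loss is $n\ell$. All agents need as much of each resource $r\ge3$ as of resource 2. Replacing a bundle $a$ by $(a_1,\min_{r\ge2}a_r)$, we may assume $m=2$.

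Agents $j\ge3$ are truthful and have demand $(1,1)$. Unless stated otherwise, every load is $3/2$ in these units. Every demand in $[3/4,3/2]^2$ is then allowed, and reported loads and thresholds reveal nothing about it. We call an agent's demand her *type*.

Let $\mu_d(a)=f(s(a,d))\in[1/4,3/4]$. Since $x\mapsto f(e^x)$ is $\frac18$-Lipschitz,

$$|\mu_d(a)-\mu_{d'}(a)|\le\|d-d'\|.\tag{5}$$

An agent can imitate type $d$ by reporting Bernoulli rewards with mean $\mu_d(a)$. We use Pinsker's inequality and the bound $\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))\le10(p-q)^2$ for $q\in[1/8,7/8]$. Finally, the definition of the loss gives

$$\sum_i\bar s_id_i\le(n-y)\mathbf 1\ \text{ and }\ \sum_i(1-\bar s_i)\|d_i\|\ge y\quad\Longrightarrow\quad n\ell\ge y.\tag{6}$$

### E.1 Proof of Part (a)

Consider the two instances $d_1=(1\pm\epsilon)\mathbf 1$, $d_2=(1\mp\epsilon)\mathbf 1$. In each, the demands exactly fill the capacity, so $n\ell\ge|a_{11}-d_{11}|$. By (5), the two laws of the transcript have divergence at most $80\epsilon^2T$. For $\epsilon=1/(13\sqrt T)$, their total variation distance is at most $1/2$.

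Consider the event that $a_{11}\ge1$ on at least half of the rounds. It forces $\sum_tn\ell_t\ge\epsilon T/2$ in one instance, and its complement does so in the other. Hence $nR\ge\epsilon T/8$. ∎

### E.2 Proof of Part (b)

Let $S=S_T^{\rm Nash}$, and take $u_i(s)=s$. Call $\mathbb E\sum_t(1-\bar s_{it})$ the *deficit* of agent $i$. Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum.

**Lemma 9.** *Fix an agent and the types of the others. Let $\mathcal D(d)$ be her deficit when she has type $d$ and everyone is truthful. If $d$ and $d'$ are the upper-left and lower-right corners of a square of types of side $\epsilon$, then*

$$\mathcal D(d\vee d')+\mathcal D(d\wedge d')\le\mathcal D(d)+\mathcal D(d')+20\big\lceil100\epsilon\sqrt T\big\rceil^2S.$$

*Proof.* The quantity $\mathcal D(d\vee d')+\mathcal D(d\wedge d')-\mathcal D(d)-\mathcal D(d')$ is additive over a subdivision into smaller squares. It suffices to bound it by $20S$ when the side is at most $\eta=1/(100\sqrt T)$.

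Name the corners $d^0,\dots,d^3$. For each array $\xi\in\{-1,1\}^{T\times3}$, define a policy $\pi_\xi$. On receiving $a$ on round $t$, it reports a Bernoulli reward with mean

$$\mu_{d^0}(a)+\sum_{k=1}^3\xi_{tk}\,\frac{\mu_{d^k}(a)-\mu_{d^0}(a)}{12\eta}.$$

This lies in $[0,1]$ by (5).

Let $Q_0$ be the uniform law on arrays. For $k\ge1$, let $Q_k$ have independent signs, with mean $12\eta$ in column $k$ and mean 0 elsewhere. Drawing $\xi\sim Q_k$ and following $\pi_\xi$ exactly reproduces the truthful reports of type $d^k$, for each $k=0,\dots,3$. Moreover $\mathrm{KL}(Q_k\|Q_0)\le T(12\eta)^2$, so $Q_k$ is within $1/10$ of $Q_0$ in total variation.

Let $\mathcal D(d^k,\xi)$ be the deficit of type $d^k$ under $\pi_\xi$. By the definition of $S$,

$$\mathcal D(d^k,\xi)-\mathcal D(d^k)+S\ge0\quad\text{for every }\xi,$$

and the left side has mean $S$ under $Q_k$. By Markov's inequality, it exceeds $10S$ with $Q_k$-probability at most $1/10$, and so with $Q_0$-probability at most $1/5$. A union bound gives a single array $\xi$ with

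$$\mathcal D(d^k)-S\le\mathcal D(d^k,\xi)\le\mathcal D(d^k)+9S\qquad(k=0,\dots,3).\tag{7}$$

Under $\pi_\xi$, the law of her bundles does not depend on her type. For every bundle $a$,

$$\bar s(a,d\vee d')=\min\{\bar s(a,d),\bar s(a,d')\},\qquad \bar s(a,d\wedge d')\ge\max\{\bar s(a,d),\bar s(a,d')\}.$$

Therefore $\mathcal D(d\vee d',\xi)+\mathcal D(d\wedge d',\xi)\le\mathcal D(d,\xi)+\mathcal D(d',\xi)$. Combining this with (7) proves the lemma. ∎

Let $T^{-1/2}\le\epsilon\le1/4$, and define the types $O=(1,1)$ and

$$A_1=(1+\epsilon,1),\quad B_1=(1+\epsilon,1-\epsilon),\qquad A_2=(1,1+\epsilon),\quad B_2=(1-\epsilon,1+\epsilon).$$

Let $\mathcal D_i(d_1,d_2)$ be the truthful deficits when agents 1 and 2 have the given types. Put $E=R+\epsilon^2TS$. Fairness gives $\mathcal D_j\le R$ for $j\ge3$ in every profile.

**Step 1.** At $(B_1,B_2)$ all demands can be met, so efficiency gives $\mathcal D_2(B_1,B_2)\le nR$. Fairness gives $\mathcal D_2(B_1,O)\le R$. Since $A_2=B_2\vee O$ and deficits are non-negative, Lemma 9 yields $\mathcal D_2(B_1,A_2)\le CE$.

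**Step 2.** At $(B_1,A_2)$, the total demand for resource 1 is $n+\epsilon$. Hence $(1+\epsilon)\mathcal D_1+\sum_{j\ge2}\mathcal D_j\ge\epsilon T$, and Step 1 gives $\mathcal D_1(B_1,A_2)\ge\frac45\epsilon T-CE$.

**Step 3.** Type $B_1$ can imitate $A_1$, and $B_1\le A_1$. Thus $\mathcal D_1(B_1,A_2)\le\mathcal D_1(A_1,A_2)+S$, and $\mathcal D_1(A_1,A_2)\ge\frac45\epsilon T-CE$. Exchanging the roles of the two agents and the two resources gives the same bound for $\mathcal D_2(A_1,A_2)$.

**Step 4.** At $(A_1,A_2)$, the total demand for each resource is $n+\epsilon$. By (6), $n\ell\ge(1-\bar s_1)+(1-\bar s_2)-\epsilon$. Hence $\mathcal D_1+\mathcal D_2\le\epsilon T+nR$ at this profile.

Steps 3 and 4 give $\frac35\epsilon T\le C(R+\epsilon^2TS)$. Take $\epsilon=C_1R/T$ for a large constant $C_1$. This is in the allowed range by part (a) and the hypothesis $R\le cT$. We obtain $S\ge c/\epsilon$, as required. ∎

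### E.3 Proof of Part (c)

Let $\epsilon=c_1/\sqrt R$ for a small constant $c_1$. We now use the types

$$A_1=\tfrac32(1,1-\epsilon),\qquad A_2=\tfrac32(1-\epsilon,1),\qquad O=\tfrac32(1,1).$$

Call a round *busy* if agent 1 has demand $A_1$, and *idle* if her load is a third as large, so that her demand is $A_1/3$.

Let $x_j=\bar s_j\|d_j\|$ be the dominant share that agent $j$ uses. Let $\phi_j=(1-x_j)^+$ and $y_j=\min(x_j-1,\epsilon)$. Fairness for the utility $\min(s,2/3)$, or for $u(s)=s$ when $j\ge3$, gives

$$\mathbb E\sum_t\phi_{jt}\le\tfrac32R\tag{8}$$

for every truthful agent. For agent 1, the sum is over busy rounds. We compare four runs of the mechanism.

**Run I.** The types are $(A_1,A_2)$, all rounds are busy, and everyone is truthful. By (6),

$$n\ell\ge2-x_1-x_2+\epsilon\min(x_1,x_2).$$

It follows that $y_1+y_2\ge\epsilon-n\ell-\phi_1-\phi_2$. Indeed, this comes from the display if neither $y_j$ equals $\epsilon$, and from $y_j\ge-\phi_j$ otherwise. By (8) and the symmetry of the construction, we may assume

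$$\mathbb E_{\rm I}\sum_ty_{1t}\ge\epsilon T/2-CR.\tag{9}$$

**Run II.** Each round is busy or idle according to an independent fair coin $\beta_t$. Agent 2 has type $O$, and everyone is truthful. The guarantees of the mechanism hold for each fixed $\beta$, and hence on average.

Call a bundle of agent 2 *high* if both coordinates are at least $5/4$, and *low* otherwise. Call a round *unusual* if it is busy and her bundle is high, or idle and her bundle is low.

On busy rounds, the capacity of resource 1 gives $\sum_jx_j\le n$. Thus $(x_i-1)^+\le\sum_j\phi_j$ for each $i$. By (8),

$$\mathbb E_{\rm II}\sum_{t\text{ busy}}y_{1t}^+\le CR,\tag{10}$$

and the expected number of unusual busy rounds is at most $CR$. On an unusual idle round, (6) gives $n\ell\ge1/4$. So the expected number of unusual rounds is at most $CR$.

**Run III.** This is Run II, except that agent 2 reports a Bernoulli reward with mean $2\mu_{A_2}(a)-\mu_O(a)$ on unusual rounds. For fixed $\beta$, the law of her report depends only on the round and her current bundle.

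By (5) and the chain rule, the divergence of Run II from Run III is at most $90\epsilon^2$ times the expected number of unusual rounds in Run II. For small $c_1$, the two runs are therefore within $1/8$ in total variation. The sum in (10) lies in $[0,\epsilon T]$, so

$$\mathbb E_{\rm III}\sum_{t\text{ busy}}y_{1t}\le\epsilon T/8+CR.\tag{11}$$

**Run IV.** This is Run III, except that agent 1 deviates. She always reports the busy load and imitates the rewards of a busy agent of type $A_1$.

The transcript up to and including the allocation on round $t$ is now independent of $\beta_t$. For each bundle of agent 2, exactly one value of $\beta_t$ makes the round unusual. Given that transcript, her report is therefore Bernoulli with mean

$$\tfrac12\mu_O(a)+\tfrac12\big(2\mu_{A_2}(a)-\mu_O(a)\big)=\mu_{A_2}(a).$$

Hence the transcript has exactly the law of Run I.

**The gain.** Give agent 1 the utility $u(s)=\min(s,\frac23(1+\epsilon))$, and consider the rescaled utility $\frac32u-1$. It equals $y_1$ on busy rounds and is at most $\epsilon$ on idle rounds. By (11), its expected total in Run III is at most $\epsilon T/2+\epsilon T/8+CR$.

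In Run IV, compute $x_1$, $y_1$ and $\phi_1$ from the transcript as in Run I. On an idle round her true level is at least $\min(1,2x_1)$. Her rescaled utility is then at least $\min(3x_1-1,\epsilon)\ge\epsilon-3\phi_1$. Since $\beta_t$ is independent of the allocation on round $t$, (8) and (9) show that her expected total is at least

$$\tfrac12\,\mathbb E_{\rm I}\sum_t\big(y_{1t}+\epsilon-3\phi_{1t}\big)\ge\epsilon T/2+\epsilon T/4-CR.$$

For each fixed $\beta$, Runs III and IV differ only in the policy of agent 1. Averaging over $\beta$ gives $\frac32S_T\ge\epsilon T/8-CR$. When $R\le cT^{2/3}$, the right side is at least $\epsilon T/16=c_1T/(16\sqrt R)$. ∎

## References

- M. Babaioff, Y. Sharma and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. *SIAM Journal on Computing*, 2014.
- S. Barberà and B. Peleg. Strategy-proof voting schemes with continuous preferences. *Social Choice and Welfare*, 1990.
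- R. Bhardwaj et al. Cilantro: Performance-aware resource allocation for general objectives via online feedback. *OSDI*, 2023.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- N. Devanur and S. Kakade. The price of truthfulness for pay-per-click auctions. *EC*, 2009.
- G. Fikioris, R. Agarwal and É. Tardos. Incentives in dominant resource fair allocation under dynamic demands. *SAGT*, 2024.
- R. Freeman, D. Pennock, C. Podimata and J. Wortman Vaughan. No-regret and incentive-compatible online learning. *ICML*, 2020.
- A. Ghodsi, M. Zaharia, B. Hindman, A. Konwinski, S. Shenker and I. Stoica. Dominant resource fairness: Fair allocation of multiple resource types. *NSDI*, 2011.
- W. Guo, K. Kandasamy, J. Gonzalez, M. Jordan and I. Stoica. Learning competitive equilibria in exchange economies with bandit feedback. *AISTATS*, 2022.
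- Z. Huang and S. Kannan. The exponential mechanism for social welfare: Private, truthful, and nearly optimal. *FOCS*, 2012.
- L. Hurwicz. On informationally decentralized systems. In *Decision and Organization*, 1972.
- K. Kandasamy, G.-E. Sela, J. Gonzalez, M. Jordan and I. Stoica. Online learning demands in max-min fairness. arXiv:2012.08648, 2020.
- J. Li and J. Xue. Egalitarian division under Leontief preferences. *Economic Theory*, 2013.
- Y. Lou and J. Luo. The price of strategyproofness in fair multi-resource allocation for cloud computing. arXiv:2609.38034, 2026.
- D. McFadden. Conditional logit analysis of qualitative choice behavior. In *Frontiers in Econometrics*, 1974.
- F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- A. Nicolò. Efficiency and truthfulness with Leontief preferences. *Review of Economic Design*, 2004.
- D. Parkes, A. Procaccia and N. Shah. Beyond dominant resource fairness: Extensions, limitations, and indivisibilities. *ACM Transactions on Economics and Computation*, 2015.
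- A. Procaccia, B. Schiffer and S. Zhang. Honor among bandits: No-regret learning for online fair division. arXiv:2407.01795, 2024.
- H. Yamada, J. Komiyama, K. Abe and A. Iwasaki. Learning fair division from bandit feedback. arXiv:2311.09068, 2023.
- H. Zhao, C. Ye, W. Xiong, Q. Gu and T. Zhang. Logarithmic regret for online KL-regularized reinforcement learning. *ICML*, 2025.
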